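# The Price of a Leak in Consistent Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression with a constant fraction of corrupted responses has consistent estimators if the adversary is oblivious of the data, and has none if the adversary sees everything. We determine what happens when the adversary learns $B$ arbitrary bits about the data. We assume Gaussian covariates, Gaussian noise of variance $\sigma^2$, $n$ samples, dimension $d$ at most a small multiple of $n$, and $k\le(1-\gamma)n$ corruptions. For every $B$ we find the minimax error up to constants depending on $\gamma$, except in a window of width $O(\sqrt{nd})$ just below $k=n/2$. For $k\le n/4$ it is of order $\sigma(\sqrt{d/n}+\sqrt{k\min(B,k)}/n)$, so one bit per corruption is as harmful as full adaptivity. For $k\ge n/2$ it stays finite, and is of order $\sigma2^{B/(n-k-d)}$ once $B\ge n$. For any fixed corruption fraction in $(0,1)$ and $d\ll B\ll n$, we also identify the exact leading constant, which is given by a conditional analogue of Fisher information.

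## 1 Introduction

A robustness guarantee depends both on how much an adversary can change and on how much it knows. In robust least squares regression we observe covariates $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and responses
$$y=X^\top w^*+b^*+\epsilon, \tag{1}$$
where $\epsilon$ is Gaussian noise and $b^*$ has at most $k=\alpha n$ nonzero entries.

Bhatia, Jain, Kamalaruban and Kar [1] showed that their algorithm CRR has error $\tilde O(\sigma\sqrt{d/n})$ for a small constant $\alpha$. They require $b^*$ to be independent of the data, and argue that consistency should be impossible against a fully adaptive adversary.

Exact independence is easily lost, since a published summary statistic is enough to violate it. We therefore ask how much an adversary may learn before the guarantee of [1] becomes unattainable by any estimator, and what guarantee replaces it.

## 2 Related Works

We compare earlier results on three counts.

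1. (Knowledge) What the adversary sees before choosing $b^*$.
2. (Corruption level) The values of $\alpha$ covered.
3. (Error) The estimation error, in units of $\sigma$.

Table 1: Error rates for Gaussian designs.

| Paper | Knowledge | Corruption level | Error |
|---|---|---|---|
| Bhatia et al. [1] | Nothing | Small constant | $\tilde O(\sqrt{d/n})$ |
| d'Orsi et al. [7] | Nothing about $X$ | $\alpha\to1$ | $O(\sqrt{d/n}/(1-\alpha))$ |
| Diakonikolas et al. [6] | Covariates, with random locations | Small constant | $\sqrt{d/n}+\alpha/\sqrt{\log(e+n\alpha^2/d)}$ |
| [5, 6] | Everything | Small constant | $\sqrt{d/n}+\alpha$, up to logarithms |
| **This paper** | **Any $B$ bits** | $\alpha\le1-\gamma$, outside a window below $1/2$ | **Tight (Theorem 5)** |

Oblivious corruptions are also studied in [17, 18]. Kotekal and Gao [12] treat location estimation when the corruptions cannot depend on the noise. These models restrict which variables the adversary sees, whereas ours restricts how much it learns about all of them together.

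The closest upper bound comes from d'Orsi et al. [7]. A union bound over their high-probability guarantee gives error $O(\sigma\sqrt{(d+B)/n})$ when $\alpha$ is bounded away from one and $(d+B)/n$ is small. Even combined with the fully adaptive rate, this is too large by a factor $\alpha^{-1/2}$ when $d/\alpha\le B\le\alpha^2n$. It gives nothing when $\alpha\ge1/2$ and $B\gg n$. We know of no earlier lower bound for this problem that depends on $B$.

Our adversary is the statistical counterpart of Langberg's partially oblivious channels [13]. Union bounds over short messages are also standard in adaptive data analysis [8]. Our attacks use channel simulation by rejection sampling [9] (see also [4]) and two-point contamination arguments [3]. The erasure attack resembles constructions for data missing not at random [15]. The estimators we analyze are classical [2, 10, 16, 20].

## 3 Our Contributions

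Theorem 5 gives matching upper and lower bounds. In the Gaussian model, with $d/n$ small and $\alpha$ bounded away from one, our bounds have four consequences.

- For fixed $\alpha\in(0,1)$ and $d=o(n)$, consistency is possible if and only if $B=o(n)$.
- For $k\le n/4$, the rate $\sigma\sqrt{d/n}$ survives if and only if $k\min(B,k)=O(nd)$.
- For $k\le n/4$, just $k$ bits force the fully adaptive rate. When $k\ll n$, this is far fewer than the $\log_2\binom nk$ bits needed to name the corrupted responses.
- No finite leak causes breakdown. When $k\ge n/2$ and $B\ge n$, the error is of order $\sigma2^{B/(n-k-d)}$.

Theorem 6 gives the exact constant for fixed $\alpha$ and $d\ll B\ll n$. It is an analogue, for leaks, of Huber's minimax variance theorem [10].

**Discussion on Problem Setting**: The leak may be any function of $(X,\epsilon,w^*)$, and the corruptions may be unbounded. As in [1], the adversary has no computational limits.

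**Paper Organization**: Section 4 defines the model and Section 5 describes the tool behind our attacks. Section 6 states the results and Section 7 their limitations. The proofs are in the appendices.

## 4 Problem Formulation

In (1), the $x_i\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent. Let $B\ge0$ be an integer.

**Definition 1** (Leaky Adversary). *A $(k,B)$-adversary chooses a possibly random list of $2^B$ vectors in $\mathbb R^n$, each $k$-sparse, independently of $(X,\epsilon)$. An informant who sees everything then names one entry of the list, which becomes $b^*$.*

The list records the adversary's response to each possible message. The case $B=0$ is the oblivious model.

**Definition 2** (Minimax Error). *$R=R(n,d,k,B)$ is the infimum of all $r$ for which some estimator satisfies $\Pr(\|\hat w-w^*\|>r)\le1/4$ for every $w^*$ and every $(k,B)$-adversary. The estimator may know $k$, $B$ and $\sigma$.*

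Let $\Psi$ be the set of $C^2$ functions $\psi$ with $\psi,\psi',\psi''$ bounded.

**Definition 3** (Conditional Information). *For independent scalars $\epsilon\sim\mathcal N(0,1)$ and $b\sim\mu$, put*
$$A(\psi,\mu)=\mathbb E\,\psi'(\epsilon+b),\qquad V(\psi,\mu)=\mathbb E\operatorname{Var}\big(\psi(\epsilon+b)\mid\epsilon\big),$$
$$K(\mu)=\sup_{\psi\in\Psi}\,(2A-V),\qquad K_\alpha=\inf\{K(\mu):\mu(\{0\})\ge1-\alpha\}.$$

Rescaling $\psi$ shows that $K(\mu)$ is the least constant with $A^2\le K(\mu)V$ on $\Psi$. With the unconditional variance in place of $V$, it would be the Fisher information of $\epsilon+b$, whose minimization is Mallows' problem (see [11]). The conditioning appears because the informant can steer the corruptions but cannot change the law of the noise.

We write $m=n-k$ and $q=n-k-d$. The matrix $X_S$ consists of the columns in $S$, and $\phi$ is the standard normal density. Norms are Euclidean or operator norms.

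## 5 LEAK: A Rejection Sampling Approach to Corruption

We first design an ideal attack that uses all the data $D=(X,\epsilon)$. It draws $b$ from a law with density $\rho(\cdot,D)$ relative to a fixed probability measure $\nu$ on $\mathbb R^n$. Algorithm 1 imitates this attack with about $\log_2\rho$ bits.

---
**Algorithm 1** LEAK

**Input:** reference law $\nu$, density $\rho$, cutoff $M$, budgets $k$ and $B$

1. The adversary draws $b^1,\dots,b^{2^B}$ independently from $\nu$. Entries that are not $k$-sparse are marked void and replaced by $0$.
2. The informant accepts each non-void $b^J$ with $\rho(b^J,D)\le M$ independently with probability $\rho(b^J,D)/M$.
3. The informant sends the first accepted index, or $1$ if there is none.
---

**Lemma 4.** *Suppose that under the ideal attack, $\rho(b,D)\le M$ and $\|b\|_0\le k$ with probability at least $1-\eta$. Then the laws of $(D,b)$ under the ideal attack and under LEAK are within total variation distance $\eta+M2^{-B}$.*

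The cost of an attack is thus its distance from an oblivious one, which can be much smaller than the length of its description.

## 6 Minimax Guarantees under Leaks

Define
$$U=\sqrt{\frac dn}+\frac{\sqrt{k\min(B,k)}}{n},\qquad G=\min\left\{2^{B/(n-k-d)},\ \frac{n}{(n-2k)_+}\right\},$$
with the convention $n/0=\infty$.

**Theorem 5.** *There is an absolute constant $C_0$, and for each $\gamma\in(0,1)$ there are constants $c_0,c,C>0$, such that the following holds. Let $1\le d\le c_0n$ and $k\le(1-\gamma)n$. Suppose that either $k\ge n/2$ or $n-2k\ge C_0\sqrt{nd}$. Then for every $B$,*
$$c\,\sigma\,UG\le R\le C\,\sigma\,UG.$$

**Theorem 6.** *Fix $\alpha\in(0,1)$ and let $k=\lfloor\alpha n\rfloor$. Then $0<K_\alpha<\infty$. If $d=o(B)$ and $B=o(n)$, then*
$$R=(1+o(1))\,\sigma\sqrt{\frac{2B\ln2}{nK_\alpha}}.$$

The factor $U$ decides consistency. The factor $G$ shows how the classical breakdown point $1/2$ emerges as $B\to\infty$. When $B\le k$ and $U$ is below a constant, the rate is attained by Huber regression, a convex program that needs neither $k$ nor $B$.

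**Coarse analysis**: Theorem 5 rests on three attacks and three estimators. In the next two lemmas, $d\le c_0n$, $k\le(1-\gamma)n$, and constants depend only on $\gamma$.

**Lemma 7** (Attacks).

*(a) Erasure. If $\min(B,k)\ge200$, then $R\ge\sigma\sqrt{k\min(B,k)}/(16n)$.*

*(b) Mixing. If $n-2k\ge10\sqrt{nd}$ and $G\ge C$, then $R\ge c\sigma G$.*

*(c) Decoy. If $k\ge n/2$ and $G\ge C$, then $R\ge c\sigma G$.*

The erasure attack destroys responses almost at random, with a slight bias that is cheap to communicate. The mixing attack makes the data an equal mixture of two models. The decoy attack plants a second model on $m$ responses. It pays for only $m-d$ of them because any distant model will do.

**Lemma 8** (Estimators).

*(a) Let $u\ge0$ and $U_u=(\sqrt d+u)/\sqrt n+\sqrt{kB}/n$. If $U_u\le c$, Huber regression with threshold $10\sigma/\sqrt\gamma$ has error at most $C\sigma U_u$ with probability at least $1-2e^{-u^2/2}-3e^{-n/12}$.*

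*(b) A minimizer of $\|y_S-X_S^\top w\|$ over $w$ and $|S|=m$ has error at most $C\sigma2^{B/q}$ with probability at least $0.9$.*

*(c) If $n-2k\ge C_0\sqrt{nd}$, a minimum distance estimator has error at most $C\sigma(k/n+\sqrt{d/n})\,n/(n-2k)$ with probability at least $0.9$.*

The estimator in (b) solves the trimmed least squares problem from which [1] starts. Parts (a) of the two lemmas hold inside the excluded window too, and they give the consistency criterion of Section 3.

**Fine analysis**: Theorem 6 needs a score and an attack that match exactly. Let $L(r)=e^{-|r|}/2$. Let $\mathcal M$ be the convex set of probability measures $\mu=\mu_0+\eta L(r)\,dr$ with $\mu_0\ge0$ finitely supported, $\eta>0$ and $\mu(\{0\})>1-\alpha$.

**Lemma 9.** *We have $0<K_\alpha=\inf_{\mu\in\mathcal M}K(\mu)<\infty$. For each $\kappa\in(0,K_\alpha)$, some $\psi\in\Psi$ satisfies $2A(\psi,\mu)-V(\psi,\mu)\ge\kappa$ for all $\mu$ with $\mu(\{0\})\ge1-\alpha$.*

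The next lemma hides a signal $t$ completely, at an information cost of about $K(\mu)t^2/2$. It approximately solves a Schrödinger bridge problem [14].

**Lemma 10.** *Let $\mu\in\mathcal M$ and $K_1>K(\mu)$. Let $f$ be the density of $\epsilon+b$ under $P_0=\mathcal N(0,1)\otimes\mu$. There are $t_0,C>0$ and densities $\rho_t(\epsilon,b)$ relative to $P_0$, for $t\in\mathbb R$, under which $\epsilon\sim\mathcal N(0,1)$ and $t+\epsilon+b$ has density $f$. For $|t|\le t_0$ they satisfy*
$$|\rho_t-1|\le C|t|\le\tfrac12,\qquad \mathbb E_0(\rho_t-1)^2\le K_1t^2,$$
*and for $|t|>t_0$ they satisfy $\rho_t\le Ce^{|t|+|\epsilon|}$.*

**Lemma 11.** *In the setting of Theorem 6, let $\sigma=1$ and take $\kappa,\psi$ from Lemma 9. Let $\tilde w$ be the Huber estimate with $\gamma=1-\alpha$, and let $r_i$ be its residuals. Then*
$$\hat w=\tilde w+\frac{\sum_ix_i\psi(r_i)}{\sum_i\psi'(r_i)}$$
*has error at most $(1+o(1))\sqrt{2B\ln2/(n\kappa)}$ with probability $1-o(1)$, uniformly over $w^*$ and adversaries.*

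## 7 Limitations

Theorem 5 leaves open the window $0<n-2k<C_0\sqrt{nd}$ and the dependence on $\gamma$ as $\gamma\to0$. We do not give efficient implementations of the estimators in Lemma 8(b,c). The constant $K_\alpha$ and the score in Lemma 9 are characterized variationally, and we have no closed form for either.

# Supplementary Material

By scaling, we take $\sigma=1$. In the upper bounds we condition on the adversary's list.

## A Subset Eigenvalue Guarantees

For $g\sim\mathcal N(0,I_p)$ and a fixed set $S$, we use the standard Gaussian bounds
$$\Pr(\|g\|\ge\sqrt p+u)\le e^{-u^2/2},\qquad \Pr(\|X_S\|\ge\sqrt{|S|}+\sqrt d+u)\le e^{-u^2/2}, \tag{2}$$
$$\Pr(\|g\|\le s\sqrt p)\le(\sqrt e\,s)^p. \tag{3}$$
The next lemma gives the subset strong convexity property used in [1], at any constant level.

**Lemma 12.** *There is $\lambda=\lambda(\gamma)>0$ such that, for $d\le\gamma n/4$, the following event $\mathcal E$ has probability at least $1-3e^{-n/12}$:*
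$$\|X\|\le3\sqrt n,\qquad\|\epsilon\|^2\le2n,\qquad\lambda_{\min}(X_SX_S^\top)\ge\lambda n\ \text{ whenever }|S|\ge\gamma n/2.$$

*Proof.* The first two claims follow from (2). Let $h=\lceil\gamma n/2\rceil\ge2d$ and $t\in(0,1)$. Fix a $(t/3)$-net of the unit sphere with at most $(7/t)^d$ points. If $\|X\|\le3\sqrt n$ and $\|X_S^\top v\|<t\sqrt n$ for a unit vector $v$, then $\|X_S^\top v'\|\le2t\sqrt n$ for a net point $v'$. By (3), this happens for some $|S|=h$ with probability at most
$$2^n(7/t)^d\big(2t\sqrt{2e/\gamma}\big)^h\le2^n(56et/\gamma)^{h/2}.$$
This is at most $e^{-n}$ for small $t=t(\gamma)$. Take $\lambda=t^2$. ∎

We choose $c_0\le\min\{\gamma/4,\lambda,1/(4C_0^2)\}$ so small that $n\ge1/c_0$ implies $3e^{-n/12}\le0.01$. In particular, $q\ge m/2\ge\gamma n/2$.

## B Proofs for the Coarse Analysis

**Proof of Theorem 5.** Note that $U\le2$ and $G\ge1$. We take $C_0\ge10$.

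*Lower bound.* Let $b^*=0$ and $w^*\sim\mathcal N(0,I)$. When $\|X\|\le3\sqrt n$, the posterior is Gaussian with covariance at least $I/(10n)$. By Anderson's inequality and (3), every ball of radius $\sqrt{d/n}/11$ has posterior mass at most $1/2$. Hence $R\ge\sqrt{d/n}/11$.

If $\min(B,k)<200$, then $U\le16\sqrt{d/n}$. Otherwise Lemma 7(a) applies. Either way $R\ge cU$, which suffices when $G$ is below the constant in Lemma 7. For larger $G$, parts (b) and (c) give $R\ge cG\ge cUG/2$.

*Upper bound.* Let $c_1\le1/4$ be a small constant. If $U\ge c_1$, Lemma 8(b,c) gives $R\le CG\le(C/c_1)UG$. If $U<c_1$ and $B\le k$, apply Lemma 8(a) with $u=3$, noting that $U_3\le4U$. If $U<c_1$ and $B>k$, then $U=\sqrt{d/n}+k/n$ and $k\le n/4$, so Lemma 8(c) gives $R\le CU$. ∎

**Proof of Lemma 4.** Fix $D$. Let $\pi'$ be the restriction of the ideal law to $\{\rho\le M,\ \|b\|_0\le k\}$, and let $p$ be its mass. Each entry is accepted with probability $p/M$, and an accepted entry has law $\pi'/p$. Both the output law and the ideal law therefore dominate $(1-e^{-2^Bp/M})\pi'$, whose mass is at least $p-M2^{-B}$. Average over $D$. ∎

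**Proof of Lemma 7.** Parts (a) and (b) use the two models $w^*=s\delta e_1$ with $s=\pm1$. If the two laws of the observations are at total variation distance less than $1/2$, then $R\ge\delta$. Write $z$ for the first coordinate of a covariate, $y$ for its clean response, and $p_s(y)=\phi(y-s\delta z)$. The ideal attacks in (a) and (b) treat the samples independently.

*(a)* Let $B'=\min(B,k)$, $\delta=\sqrt{kB'}/(16n)\le\alpha/16$ and $a=\alpha/4$. Keep a response with probability
$$1-\theta=(1-a)\min\{1,\,p_{-s}(y)/p_s(y)\}.$$
Otherwise add an independent $\mathcal N(0,T^2)$ variable to it.

Given the covariate, the kept responses have sub-density $(1-a)\min(p_+,p_-)$ under both models. The remaining parts have equal mass and are convolved with $\mathcal N(0,T^2)$, so their distance tends to zero as $T\to\infty$. Choose $T$ so that the two laws of all $n$ observations are within $0.01$.

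Since $p_{-s}/p_s=e^{-2s\delta zy}$, we have $0\le\theta-a\le2\delta|zy|$. Also $\mathbb E z^2y^2=1+3\delta^2\le2$, so $\mathbb E\theta\le\alpha/2$. By Chebyshev's inequality, more than $k$ responses are corrupted with probability at most $2/k\le0.01$.

Take $\nu=((1-a)\delta_0+a\mathcal N(0,T^2))^{\otimes n}$, where $\delta_0$ is the point mass at zero. A sample contributes the factor $\theta/a$ to $\rho$ if it is corrupted, and $(1-\theta)/(1-a)$ otherwise. Under the ideal attack,
$$\mathbb E\rho=\left(1+\frac{\mathbb E(\theta-a)^2}{a(1-a)}\right)^n\le e^{43n\delta^2/\alpha}=e^{43B'/256}\le2^{B/4}.$$
By Markov's inequality and Lemma 4 with $M=100\cdot2^{B/4}$, each ideal attack is simulated to within $0.03$. The observed laws are then within $0.07$, so $R\ge\delta$.

*(b)* Let $j=n-2k$ and $\delta=cG$, with $c\le1/4$ small. Taking $C\ge1/c$ ensures $\delta\ge1$. Let $\tau(z)$ be the total variation distance between $p_+$ and $p_-$. For an independent standard normal $z'$,
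$$\mathbb E\tau(z)=\Pr(|z'|\le\delta|z|)=\tfrac2\pi\arctan\delta. \tag{4}$$
With probability $\frac12(1-p_{-s}(y)/p_s(y))_+$, replace $y$ by a fresh draw $y'$ from $(p_{-s}-p_s)_+/\tau(z)$, so that $b=y'-y$. Under both models the observed density is
$$p_s-\tfrac12(p_s-p_{-s})_++\tfrac12(p_{-s}-p_s)_+=\tfrac12(p_++p_-).$$

A sample is corrupted with probability $\frac1\pi\arctan\delta\le\frac12-\frac1{4\delta}\le\frac12-\frac jn$. The expected number of corruptions is thus at most $k-j/2$. By Chebyshev's inequality, the number exceeds $k$ with probability at most $n/j^2\le0.01$.

Take $\nu=(\frac12\delta_0+\frac12\mathcal N(0,\delta^2))^{\otimes n}$. An uncorrupted sample contributes a factor at most $2$ to $\rho$. A corrupted one contributes at most $\delta e^{b^2/(2\delta^2)}/\tau(z)$. Using $b^2\le2y^2+2y'^2$, we get $\mathbb Eb^2\le2(1+\delta^2)\le4\delta^2$. Also
$$\mathbb E[\mathbb 1_{b\ne0}\ln(1/\tau)]=\tfrac12\mathbb E[\tau\ln(1/\tau)]\le1.$$
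By Markov's inequality, with probability at least $0.98$ the corruption is $k$-sparse and
$$\rho\le\delta^ke^{301n}\le(C'\delta)^q=:M.$$
Here $C'=e^{602/\gamma}$, and $k\le q$ because $j\ge d$. Since $\delta\le c2^{B/q}$, a small $c$ makes $M2^{-B}\le0.01$. Lemma 4 gives $R\ge\delta$.

*(c)* Let $r=cG=c2^{B/q}$ with $c$ small. As in (b), we may assume $r\ge1$. Since $2m\le n$, we can partition the samples into $S_0,S_1,S_2$ with $|S_0|=|S_1|=m$. In scenario $h\in\{0,1\}$, draw $w^*\sim\mathcal N(0,T^2I)$. The ideal attack draws $\Delta\sim\mathcal N(0,r^2I/d)$ and fresh standard noise $\epsilon'$, and sets
$$b_i=0\ \text{ on }S_h,\qquad b_i=x_i^\top\Delta+\epsilon_i'-\epsilon_i\ \text{ on }S_{1-h},\qquad b_i\sim\mathcal N(0,T^2)\ \text{ independently on }S_2.$$
This vector is $k$-sparse.

Put $w_h=w^*$ and $w_{1-h}=w^*+\Delta$. In both scenarios, the responses on $S_0$ and $S_1$ follow the clean models $w_0$ and $w_1$. The difference $w_1-w_0$ also has the same law. Given this difference and $X$, the laws of $w_0$ and of the responses on $S_2$ differ between the scenarios only by shifts that do not grow with $T$. These laws are Gaussian with variance at least $T^2$. For large $T$, the two laws of $(w_0,w_1,X,y)$ are therefore within $0.01$.

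By (3), $\|\Delta\|\ge r/50$ with probability at least $0.96$. For any estimator, the two probabilities of an error of at least $r/100$ thus sum to at least $0.95$.

To simulate the attack, write $S=S_{1-h}$. Let $\nu$ be zero on $S_h$, $\mathcal N(0,r^2I)$ on $S$, and $\mathcal N(0,T^2I)$ on $S_2$. Given $D$, the ideal $b_S$ is Gaussian with covariance $\Gamma=I+(r^2/d)X_S^\top X_S$. On $\mathcal E$ we have $\det\Gamma\ge(r^2\lambda n/d)^d\ge r^{2d}$, so
$$\rho\le r^{m-d}\exp\big(\|b_S\|^2/(2r^2)\big).$$
Since $\mathbb E\|b_S\|^2\le3mr^2$, with probability at least $0.98$ we have $\rho\le r^qe^{150m}\le(e^{300}r)^q=:M$. For small $c$, Lemma 4 simulates each scenario to within $0.03$. The two error probabilities still sum to more than $1/2$. Hence one of them exceeds $1/4$ for some fixed $w^*$, and $R\ge r/100$. ∎

**Proof of Lemma 8.** Write $\xi=\epsilon+b$ for a list entry $b$.

*(a)* Let $H=10/\sqrt\gamma$, let $\psi$ clip its argument to $[-H,H]$, and let $\mathcal L$ be the Huber loss. Then
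$$-\nabla\mathcal L(w^*)=\sum_ix_i\psi(\epsilon_i)+\sum_{i:\,b_i\ne0}x_i\big(\psi(\xi_i)-\psi(\epsilon_i)\big).$$
Given $\epsilon$, both sums are spherical Gaussian vectors, and only the second depends on the list entry. By (2) and a union bound, with probability at least $1-2e^{-u^2/2}$ every entry satisfies
$$\|\nabla\mathcal L(w^*)\|\le H\sqrt n(\sqrt d+u)+2H\sqrt k\big(\sqrt d+\sqrt{2B\ln2}+u\big)\le3HnU_u.$$

Work on $\mathcal E$ and let $\|\Delta\|\le1$. At most $44n/H^2<\gamma n/2$ indices have $|\epsilon_i|>H/2$ or $|x_i^\top\Delta|>H/2$. At least $\gamma n/2$ uncorrupted indices remain, and on them the loss is quadratic between $w^*$ and $w^*+\Delta$. All other terms are convex, so
$$\langle\nabla\mathcal L(w^*+\Delta)-\nabla\mathcal L(w^*),\Delta\rangle\ge\lambda n\|\Delta\|^2.$$
If $3HU_u/\lambda<1$, convexity places every minimizer within $3HU_u/\lambda$ of $w^*$.

*(b)* Fix a list entry, a set $S$ of size $m$, and $\epsilon$. The range of $X_S^\top$ is a uniformly random $d$-dimensional subspace of $\mathbb R^m$. Its distance from $\xi_S/\|\xi_S\|$ is distributed as $\|g_{1:q}\|/\|g\|$ with $g\sim\mathcal N(0,I_m)$. This ratio is independent of $\|g\|$, and $\Pr(\|g\|^2\le2m)\ge1/2$. By (3), the ratio is at most $t$ with probability at most
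$$2\Pr(\|g_{1:q}\|\le2t\sqrt q)\le2(4t)^q.$$

Take $t=\frac14\,2^{-(B+n+8)/q}$. With probability at least $1-2^{-7}$, all list entries and all $S$ satisfy
$$\operatorname{dist}(\xi_S,\operatorname{range}X_S^\top)\ge t\|\xi_S\|.$$
On $\mathcal E$, a minimizer $(w^*+\Delta,S)$ has $\|\xi_S-X_S^\top\Delta\|\le\sqrt{2n}$, by comparison with $w^*$ and an uncorrupted set. Hence
$$\sqrt{\lambda n}\,\|\Delta\|\le\|\xi_S\|+\sqrt{2n}\le\sqrt{2n}\,(1+1/t).$$
Since $q\ge\gamma n/2$, this gives $\|\Delta\|\le C2^{B/q}$.

*(c)* This is Yatracos' argument [20]. Let $P_w$ be the law of a clean sample. The distance between $P_w$ and $P_{w'}$ is attained on the set $\{|y-x^\top w|<|y-x^\top w'|\}$. Each such set is a Boolean combination of four halfspaces, so these sets form a class of VC dimension $O(d)$.

By the VC inequality [19], with probability at least $0.9$ the corrupted empirical measure is within $k/n+C_2\sqrt{d/n}$ of $P_{w^*}$ on this class, for an absolute constant $C_2$. Let $\hat w$ minimize this discrepancy to within $1/n$. Then
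$$\tau:=\mathrm{TV}(P_{\hat w},P_{w^*})\le2k/n+(2C_2+1)\sqrt{d/n}.$$
For large $C_0$ we have $1-\tau\ge(n-2k)/(2n)$. By (4), $\|\hat w-w^*\|=2\tan(\pi\tau/2)\le\pi\tau/(1-\tau)$. ∎

## C Proofs for the Fine Analysis

Constants here may depend on the fixed objects $\alpha,\mu,\psi,K_1$, but not on $n$, $d$ or $B$.

**Proof of Theorem 6.** The upper bound follows from Lemma 11 as $\kappa\uparrow K_\alpha$.

For the lower bound, fix $K_2>K_\alpha$. By Lemma 9, choose $\mu\in\mathcal M$ and $K_1$ with $K(\mu)<K_1<K_2$. Put $\delta^2=2B\ln2/(nK_2)$, so that $\delta\to0$ and $n\delta^2\to\infty$.

For $w^*=\pm\delta e_1$, let $t_i=x_i^\top w^*$. The ideal attack draws the $b_i$ independently from $\rho_{t_i}(\epsilon_i,b)\,\mu(db)$. By Lemma 10, each $y_i$ has density $f$ and is independent of $x_i$. The two models therefore give identical observed laws.

Each sample is corrupted with probability at most $1-\mu(\{0\})+O(\delta)$. Since $1-\mu(\{0\})<\alpha$, the corruption is $k$-sparse with probability $1-o(1)$.

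With $\nu=\mu^{\otimes n}$, we have $\ln\rho=\sum_i\ln\rho_{t_i}(\epsilon_i,b_i)$. For $|t|\le t_0$, the inequality $(1+v)\ln(1+v)\le v+v^2/2+|v|^3$ on $[-\frac12,\frac12]$ gives
$$\mathbb E_0[\rho_t\ln\rho_t]\le K_1t^2/2+O(|t|^3).$$
Also $|\ln\rho_t|=O(|t|)$. The terms with $|t_i|\le t_0$ thus have total mean at most $(K_1/2+o(1))n\delta^2$ and total variance $O(n\delta^2)$.

Each remaining term is at most $C+|t_i|+|\epsilon_i|$. By Cauchy–Schwarz, these bounds have total mean $O(ne^{-t_0^2/(4\delta^2)})=o(n\delta^2)$. Chebyshev's and Markov's inequalities now give, with probability $1-o(1)$,
$$\rho\le M:=e^{(K_1+K_2)n\delta^2/4}=2^{B(K_1+K_2)/(2K_2)}.$$
Since $M2^{-B}\to0$, Lemma 4 makes the two observed laws $o(1)$-close. Thus $R\ge\delta$ for large $n$. Let $K_2\downarrow K_\alpha$. ∎

We record a fact used in the next two proofs. For $\mu\in\mathcal M$ and $f=\mu*\phi$, the inequalities $e^{-|s|}L(r)\le L(r+s)\le e^{|s|}L(r)$ and the Gaussian tails of $\phi,\phi',\phi''$ give
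$$cL\le f\le CL,\qquad|f'|+|f''|\le CL. \tag{5}$$

**Proof of Lemma 9.** Take $\psi=\tanh$ and $\mu(\{0\})\ge1-\alpha$. Then $A\ge(1-\alpha)\mathbb E\tanh'(\epsilon)$ and $V\le1$, so $K_\alpha>0$. Put $K'=\inf_{\mathcal M}K\ge K_\alpha$ and $F=2A-V$. The function $F$ is concave in $\psi$. It is convex in $\mu$, because variance is concave in the underlying law.

*Compactness.* Let $\mathcal H$ be the Hilbert space of mean-zero functions in $L^2(L(r)\,dr)$. Adding a constant to $\psi$ does not change $F$. For $\mu\in\mathcal M$, (5) shows that $A=-\int\psi f'$ and $V$ extend continuously to $\mathcal H$. Moreover,
$$V(\psi,\mu)\ge\eta\,\mathbb E\inf_{a\in\mathbb R}\int(\psi(r)-a)^2L(r-\epsilon)\,dr\ge\eta\,\mathbb E[e^{-|\epsilon|}]\,\|\psi\|_{\mathcal H}^2.$$
Hence $K(\mu)<\infty$. For any $\kappa'\in(0,K')$, the sets $\mathcal C_\mu=\{\psi\in\mathcal H:F(\psi,\mu)\ge\kappa'\}$ are closed, convex and bounded, so they are weakly compact.

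*A common score.* Suppose that $\mathcal C_{\mu_1},\dots,\mathcal C_{\mu_l}$ have empty intersection. Then $(\kappa',\dots,\kappa')$ lies outside the convex, downward closed set
$$\{v\in\mathbb R^l:\text{ some }\psi\in\mathcal H\text{ has }v_i\le F(\psi,\mu_i)\text{ for all }i\}.$$
A separating hyperplane gives probability weights $a_i$ with $\sum_ia_iF(\psi,\mu_i)\le\kappa'$ for all $\psi$. By convexity, $K(\sum_ia_i\mu_i)\le\kappa'<K'$, a contradiction. By compactness, some $\psi$ lies in every $\mathcal C_\mu$.

Now let $\mu$ be finitely supported with $\mu(\{0\})\ge1-\alpha$. For $\mu_*\in\mathcal M$ and $\theta\in(0,1)$, the mixture $(1-\theta)\mu+\theta\mu_*$ lies in $\mathcal M$. Its value of $F$ is a polynomial in $\theta$, so $F(\psi,\mu)\ge\kappa'$ as well.

*Smoothing.* Apply this to $\mu=(1-\alpha)\delta_0+\alpha\delta_t$, using $A=\mathbb E[\epsilon\,\psi(\epsilon+b)]$. With $N_t^2=\mathbb E(\psi(\epsilon+t)-\psi(\epsilon))^2$, we get
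$$\alpha(1-\alpha)N_t^2\le2\sqrt{\mathbb E\psi(\epsilon)^2}+2\alpha N_t.$$
So $N_t$ is bounded in $t$, and $\sup_t\int_t^{t+1}\psi^2<\infty$.

Let $\phi_s$ be the normal density with variance $s$. The last bound implies $\psi_s=\psi*\phi_s\in\Psi$. By Jensen's inequality,
$$F(\psi_s,\mu)\ge-2\int\mathbb E_b\psi(r+b)\,\phi_{1+s}'(r)\,dr-\int\operatorname{Var}_b\psi(r+b)\,\phi_{1+s}(r)\,dr.$$
As $s\to0$,
$$\sum_{i\in\mathbb Z}\ \sup_{[i,i+1]}\big(|\phi_{1+s}-\phi|+|\phi'_{1+s}-\phi'|\big)\to0.$$
The lower bound on $F(\psi_s,\mu)$ therefore tends to $F(\psi,\mu)$, uniformly in $\mu$.

For any $\kappa<\kappa'$, a small $s$ thus gives $F(\psi_s,\mu)\ge\kappa$ for all finitely supported $\mu$ with $\mu(\{0\})\ge1-\alpha$. Since $F(\psi_s,\cdot)$ is weakly continuous, finite support can be dropped. As $\kappa<\kappa'<K'$ were arbitrary, $K_\alpha=K'$. ∎

**Proof of Lemma 10.** Write $r=\epsilon+b$ and work in $L^2(P_0)$. The linear functional
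$$\psi(r)-\mathbb E_0[\psi(r)\mid\epsilon]\ \longmapsto\ \int\psi f'=-A(\psi,\mu),\qquad\psi\in\Psi,$$
is well defined and has norm $\sqrt{K(\mu)}$. Let $u$ be its Riesz representative in the closure of its domain. Then
$$\|u\|^2=K(\mu),\qquad\mathbb E_0[u\mid\epsilon]=0,\qquad\mathbb E_0[u\mid r]=f'(r)/f(r).$$

Given $\tau>0$, truncate and recenter $u$ to obtain a bounded $v$ with $\mathbb E_0[v\mid\epsilon]=0$ and $\|u-v\|\le\tau$. We want $r$ to have density $f(r+t)$. The tilt $1+tv$ misses this target by
$$h_t(r)=f(r+t)-f(r)-tf(r)\,\mathbb E_0[v\mid r],\qquad\int h_t=0.$$
By (5), for $|t|\le1$ we have $h_t/f=t\,\mathbb E_0[u-v\mid r]+O(t^2)$ uniformly in $r$. Since $f'/f$ and $v$ are bounded, this ratio is uniformly $O(|t|)$. Its $L^2$ norm is at most $\tau|t|+O(t^2)$.

We repair the error using the continuous part of $\mu$. Let $Z$ be the finite set of atoms of $\mu$, and let $a(\epsilon)=e^{-|\epsilon|}/\mathbb Ee^{-|\epsilon|}$. Set
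$$\rho_t=1+tv+\mathbb 1_{b\notin Z}\,\frac{a(\epsilon)\,h_t(\epsilon+b)}{\eta L(b)}.$$
For each $\epsilon$, the last term integrates to zero against $\mu$. It adds exactly $h_t$ to the density of $r$. Both marginals are therefore correct.

Since $L(b)\ge e^{-|\epsilon|}L(r)$, the last term is at most $C_\mu|h_t(r)|/f(r)$ in absolute value, where $C_\mu$ does not depend on $\tau$. Thus $|\rho_t-1|\le C|t|$ and
$$\|\rho_t-1\|\le|t|\big(\sqrt{K(\mu)}+(1+C_\mu)\tau+O(|t|)\big).$$
Choosing first $\tau$ and then $t_0$ small gives positivity and the stated bounds for $|t|\le t_0$.

For $|t|>t_0$, take $\rho_t=\mathbb 1_{b\notin Z}\,f(t+\epsilon+b)/(\eta L(b))$. This has the required marginals, and it is at most $Ce^{|t|+|\epsilon|}$ by (5). ∎

**Proof of Lemma 11.** Let $\delta=\sqrt{B/n}$ and $\Delta=\tilde w-w^*$. Every estimate below holds with probability $1-o(1)$, simultaneously for all list entries. Lemma 8(a) with $u=\sqrt B$ gives $\|\Delta\|=O(\delta)$.

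For an entry $b$, let $\mu$ be the empirical law of its coordinates. Put $\xi=\epsilon+b$ and $\bar\psi(s)=\int\psi(s+s')\,\mu(ds')$, and write $A=A(\psi,\mu)$ and $V=V(\psi,\mu)$. From $2A-V\ge\kappa$ we get $A\ge\kappa/2$ and $\kappa V\le2AV-V^2\le A^2$.

*Averages.* Since $d+B=o(n)$,
$$\frac1n\sum_i\psi'(\xi_i)=A+o(1),\qquad\frac1n\sum_i\big(\psi(\xi_i)-\bar\psi(\epsilon_i)\big)^2=V+o(1),$$
$$\Big\|\frac1n\sum_i\psi'(\xi_i)x_ix_i^\top-AI\Big\|=o(1).$$
The first two estimates follow from Hoeffding's inequality and a union bound over the list. The third also uses Bernstein's inequality, conditionally on $\epsilon$, over a $1/4$-net of the sphere with at most $9^d$ points.

*The score at $w^*$.* Conditioning on $\epsilon$ and applying (2) over the list gives
$$\Big\|\sum_ix_i\big(\psi(\xi_i)-\bar\psi(\epsilon_i)\big)\Big\|\le\sqrt{n(V+o(1))}\,\big(\sqrt d+\sqrt{2B\ln2}+B^{1/4}\big).$$
The part involving $\bar\psi$ needs no union bound. Let $\chi_s(\epsilon_i)$ indicate that $s$ lies between $0$ and $\epsilon_i$. Since $\bar\psi$ and $\bar\psi'$ are bounded uniformly in $\mu$,
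$$\Big\|\sum_ix_i\bar\psi(\epsilon_i)\Big\|\le C\Big\|\sum_ix_i\Big\|+C\int\Big\|\sum_ix_i\chi_s(\epsilon_i)\Big\|\,ds.$$
The right side does not depend on $b$. Its mean is at most $C\sqrt{nd}\,(1+\int e^{-s^2/4}ds)=o(n\delta)$. Consequently
$$\Big\|\frac1n\sum_ix_i\psi(\xi_i)\Big\|\le\big(\sqrt{2V\ln2}+o(1)\big)\delta. \tag{6}$$

*Linearization.* Put $t_i=x_i^\top\Delta$, so that $r_i=\xi_i-t_i$ and $\sum_it_i^2=O(n\delta^2)$. The remainders $\zeta_i=\psi(r_i)-\psi(\xi_i)+t_i\psi'(\xi_i)$ satisfy $|\zeta_i|\le C|t_i|\min(1,|t_i|)$.

The set $S=\{i:t_i^2>\delta\}$ has size $O(n\delta)$. There are $e^{o(n)}$ sets of that size, so (2) gives $\|X_S\|^2=o(n)$ for all of them. Hence
$$\|\zeta\|^2\le C\delta\sum_it_i^2+C\|X_S\|^2\|\Delta\|^2=o(n\delta^2),$$
and $\|X\zeta\|=o(n\delta)$. Since $\psi'$ is Lipschitz, we also have $\frac1n\sum_i\psi'(r_i)=A+o(1)$. Combining these estimates,
$$\hat w-w^*=\Delta+\frac{\frac1n\sum_ix_i\psi(\xi_i)-A\Delta+o(\delta)}{A+o(1)}.$$
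By (6) and $V/A^2\le1/\kappa$, this has norm at most $\big(\sqrt{2\ln2/\kappa}+o(1)\big)\delta$. ∎
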